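# How Well Can We Check Whether Missing Data Can Be Ignored in Linear Regression?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cleaning is unnecessary if one model is optimal however the missing values are filled in. Zhen, Chabada, and Termehchy characterized when such a model exists for linear regression. We address the quantitative question: what is the smallest excess training loss that one model can guarantee over all repairs? Missing features may range over bounded intervals or the real line, and missing labels over bounded intervals. Suppose that, on the examples without unbounded cells, the Gram matrix of every repair lies between $1/\kappa$ and $\rho$ times that of midpoint imputation. Given $\kappa$, our polynomial-time algorithm returns a model and a certified bound within a factor $O(\kappa+\log\rho)$ of the best guarantee. We also prove a matching lower bound. Unless P = NP, the best polynomial-time factor is $\Theta(\kappa+\log\rho)$ for all fixed $\kappa\ge1$ and $\rho\ge16$.

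## CCS CONCEPTS

• **Information systems** → **Data cleaning**; • **Theory of computation** → Approximation algorithms analysis.

## KEYWORDS

missing data, certain models, linear regression, hardness of approximation

## 1 INTRODUCTION

Recovering missing training values takes time and expertise, so it helps to know beforehand whether they matter. Zhen, Chabada, and Termehchy [1] call a model *certain* if it minimizes the training loss on every repair. Their Theorem 4.1 shows that linear regression has a certain model exactly when the residual of the fit on the complete features is orthogonal to every repair of every incomplete feature.

This test cannot distinguish missing values that barely matter from those that matter greatly. Its authors ask for a relaxed condition [1, Section 6], and later work defines *approximately certain* models [2]. The strongest certificate we know for interval-valued data handles one fixed model, using a search that can be exponential in the number of features [4]. We know of no earlier polynomial-time test with a multiplicative guarantee.

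**Example 1.1.** *We predict rainfall from one humidity index, without an intercept. Nine cities have index 1 and rainfall 1. A tenth has rainfall 1 and a missing index $x$. If $x$ may be any real number, every model has excess loss at least 10 in the worst case. If $x\in[0,2]$, there is still no certain model. However, the model $w=1$ now has excess loss $x^2(x-1)^2/(9+x^2)\le4/13$ on every repair.*

We determine, up to an absolute constant, how accurately the best guarantee $\varepsilon^*$ can be computed. The answer depends on factors $\kappa$ and $\rho$ that bound how much a repair can shrink or enlarge the midpoint Gram matrix (Definition 2). Our contributions are:

- We give a polynomial-time algorithm that, given $\kappa$, certifies $\varepsilon^*$ within a factor $O(\kappa+\log\rho)$. The factor has no further dependence on the numbers of examples, features, or missing values. The question answered by [1, Theorem 4.1] is the special case of deciding $\varepsilon^*=0$ when all missing values are unbounded (Section 4).
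- We prove that factors $c\kappa$ and $c\log\rho$ are each NP-hard to achieve, for an absolute $c>0$ and all sufficiently large values of the respective parameter. Both results hold with the other parameter constant (Section 5).

All proofs are in the appendices.

## 2 BACKGROUND

### 2.1 Supervised Learning

**Training set.** There are $n$ examples and $d$ features. We treat the label as column 0 and extend each model $w\in\mathbb R^d$ by $w_0=-1$. Inputs are rational, $\|\cdot\|$ is the Euclidean norm, and $\log$ has base 2.

**Model training.** The loss of $w$ on complete data $(X,y)$ is $\|Xw-y\|^2$.

### 2.2 Missing Values and Repairs

**Missing values.** A *bounded* cell $(i,j)$ has domain $[A_{ij}-\delta_{ij},A_{ij}+\delta_{ij}]$, with $\delta_{ij}=0$ if it is observed. A feature cell may instead be *unbounded*, with domain $\mathbb R$. For such a cell we put $A_{ij}=\delta_{ij}=0$ in all formulas. Let $I_\infty$ and $J_\infty$ be the rows and columns containing unbounded cells. The rows outside $I_\infty$ form the *bounded part*, whose matrix of feature midpoints is denoted by $A$.

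**Repairs.** A repair $(X^r,y^r)$ selects one value from the domain of each cell. All combinations are allowed.

For a model $w$, define
$$p_i=\sum_{j=0}^dA_{ij}w_j,\qquad h_i=\sum_{j=0}^d\delta_{ij}|w_j|.$$
If $w$ vanishes on $J_\infty$, its residual on row $i$ ranges over $[p_i-h_i,p_i+h_i]$.

## 3 APPROXIMATELY CERTAIN MODELS

We measure a model by how much retraining on a repair could improve it, following [2].

**Definition 1.** *The regret of $w$ and the best guarantee are*
$$H(w)=\sup_{(X^r,y^r)}\Big(\|X^rw-y^r\|^2-\min_v\|X^rv-y^r\|^2\Big),\qquad \varepsilon^*=\inf_wH(w).$$

A model is certain if $H(w)=0$, and approximately certain with tolerance $\varepsilon$ if $H(w)\le\varepsilon$. An algorithm *estimates $\varepsilon^*$ within a factor $F$* if it outputs $U$ with $\varepsilon^*\le U\le F\varepsilon^*$. Any such algorithm decides exactly whether $\varepsilon^*=0$.

**Definition 2.** *Let $\kappa,\rho\ge1$. A training set is $(\kappa,\rho)$-conditioned if every repair $X^r$ of its bounded part satisfies*
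$$\|Au\|^2/\kappa\le\|X^ru\|^2\le\rho\|Au\|^2\qquad\text{for all }u\in\mathbb R^d.$$

If all missing values are unbounded, we may take $\kappa=\rho=1$.

More generally, let $D$ be the feature matrix of the complete examples. If $D$ has full column rank, then $\kappa=\lambda_{\max}((D^TD)^{-1}A^TA)$ is valid with some finite $\rho$, because $\|X^ru\|\ge\|Du\|$. This $\kappa$ is easy to compute and does not depend on the interval widths. Multiplying all widths by $W\ge1$ increases $\log\rho$ by at most $2\log W$.

## 4 APPROXIMATELY CERTAIN MODELS FOR LINEAR REGRESSION

### 4.1 Unbounded Missing Values

An unbounded cell forces our model to discard a feature, while it lets the retrained model fit that example exactly. Write $H_b$ for regret on the bounded part alone.

**Lemma 4.1.** *If $w$ does not vanish on $J_\infty$, then $H(w)=\infty$. Otherwise,*
$$H(w)=H_b(w)+\sum_{i\in I_\infty}(|p_i|+h_i)^2 .$$

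Let $C$ be the matrix of complete columns and $y_D$ the labels of the complete examples.

**Corollary 4.2.** *If all labels are observed and all missing values are unbounded, then*
$$\varepsilon^*=\min_w\|Cw-y\|^2-\min_v\|Dv-y_D\|^2 .$$
*This quantity is zero exactly under the two conditions of [1, Theorem 4.1].*

### 4.2 The General Case

It remains to handle the bounded part. Fix $w$ and compare it with a competitor $w-u$, where $u_0=0$. For $i\notin I_\infty$, put
$$a_i=\sum_jA_{ij}u_j,\qquad b_i=\sum_j\delta_{ij}|u_j|,\qquad m_i=\sum_j\delta_{ij}|p_iu_j+a_iw_j|,$$
with sums over $0\le j\le d$.

Changing row $i$ has a first-order effect measured by $m_i$ and a second-order effect measured by $h_ib_i$. These can greatly overstate the competitor's gain, since it cannot save more than our entire loss on that row. We therefore cap them:
$$\psi_i(u)=\min\big\{m_i+h_ib_i,\ (|p_i|+h_i)^2+|p_i||a_i|\big\},$$
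$$\Psi(u)=\Big|\sum_{i\notin I_\infty}p_ia_i\Big|+\sum_{i\notin I_\infty}\psi_i(u).$$

The vector $u$ enters these formulas only through terms $|\ell^Tu|$. For a matrix $S\succeq0$, let $\widehat\Psi(S)$ be the result of replacing each such term by $\sqrt{\ell^TS\ell}$. This function is concave. Define
$$V(w)=\sup_{S\succeq0}\Big(2\widehat\Psi(S)-\frac{\operatorname{tr}(ASA^T)}{2\kappa}\Big).\tag{1}$$

**Theorem 4.3.** *There are an absolute constant $C_0$ and a deterministic polynomial-time algorithm with the following property. Given a rational $\kappa$ and a training set that is $(\kappa,\rho)$-conditioned, it outputs a model $\hat w$ and a number $U$ such that*
$$\varepsilon^*\le H(\hat w)\le U\le C_0(\kappa+\log\rho)\,\varepsilon^*.$$
*The algorithm does not need to know $\rho$.*

A user with tolerance $\varepsilon$ can thus skip cleaning if $U\le\varepsilon$. If $U>C_0(\kappa+\log\rho)\varepsilon$, no model meets the tolerance. The algorithm has three steps:

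1. Find $\hat w$ minimizing $\sum_{i=1}^n(p_i^2+h_i^2/3)$ among models that vanish on $J_\infty$.
2. Solve (1) to obtain a number $U_b$ with $V(\hat w)\le U_b\le2V(\hat w)$.
3. Return $\hat w$ and $U=U_b+\sum_{i\in I_\infty}(|p_i|+h_i)^2$, evaluated at $\hat w$.

The proofs for this section are in Appendices A and B.

## 5 LIMITS OF EFFICIENT CHECKING

Both terms in Theorem 4.3 are necessary. First, a repair that is hard to find may make the design almost singular. A small residual then allows a large gain from retraining.

**Theorem 5.1.** *There is an absolute $c>0$ such that, for every sufficiently large fixed $\kappa$, it is NP-hard to estimate $\varepsilon^*$ within $c\kappa$ on $(\kappa,16)$-conditioned training sets. This holds with observed labels and no unbounded cells.*

Second, an example may reward a competitor only for a change of the right magnitude. Wide intervals leave room for about $\log\rho$ different magnitudes, and it is hard to tell whether many of these rewards can be collected together.

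**Theorem 5.2.** *There is an absolute $c>0$ such that, for every sufficiently large fixed $\rho$, it is NP-hard to estimate $\varepsilon^*$ within $c\log\rho$ on $(1,\rho)$-conditioned training sets. This holds with observed labels, no unbounded cells, and at most one missing value per example.*

Appendix C proves both theorems. The class of $(\kappa,\rho)$-conditioned sets grows with each parameter, and no factor below 1 is possible. Combining the three theorems therefore gives the classification.

**Corollary 5.3.** *Assume P ≠ NP. For all fixed $\kappa\ge1$ and $\rho\ge16$, the best polynomial-time factor for estimating $\varepsilon^*$ on $(\kappa,\rho)$-conditioned training sets is $\Theta(\kappa+\log\rho)$, with absolute implied constants.*

## 6 LESSONS LEARNED

Two sources of uncertainty have very different computational costs. Repairs that weaken the design cost a linear factor, whereas wide intervals cost only a logarithmic factor. Completely unbounded cells cost nothing, because their contribution has a closed form.

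The results also have limits. Our proof gives $C_0<4\cdot10^7$, a large constant that we have not optimized. It affects only the worst-case tightness of $U$, and not its validity as an upper bound. We report no experiments. We do not treat half-line domains, constraints linking missing cells, or the SVM theorem of [1].

## 7 RELATED WORK

**Certain models.** Zhen et al. introduced certain models [1], then approximately certain models and algorithms for finding them [2]. Their later work studies which values to repair and searches over interval endpoints [3]. Its hardness results concern choosing a smallest set to clean. Ours concern the best guarantee available without cleaning.

**Regret certificates.** The closest work is Li's [4], which bounds the regret of a fixed ridge model over interval repairs. Li separates the problem by rows after fixing the competitor, as we do, and shows that endpoints can miss the worst repair. That method reaches arbitrary additive precision, with a search bound exponential in a retained dimension that can equal $d$. Ours is coarser, but it runs in polynomial time and also bounds the optimum over all models.

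**CPClean and ZORRO.** CPClean checks whether nearest-neighbor predictions agree across repairs [5]. ZORRO encloses all ridge models obtainable from uncertain data [6]. Their targets are predictions and model sets, rather than $\varepsilon^*$.

**Techniques.** Our Gaussian analysis of (1) follows Nesterov's approach to semidefinite relaxation [7]. The reflection argument for Step 1 builds on midpoint approximation for minmax regret [8]. Poljak and Rohn connected Max-Cut with interval singularity [9]; Theorem 5.1 requires a version with a constant Euclidean gap. Encoding Label Cover by linear equations follows Arora et al. [10]. Geometric scales are a familiar source of logarithmic factors in unique coverage [11].

## 8 CONCLUSION

We extended the exact test for certain linear regression models to a quantitative test that also handles interval-valued features and labels. On $(\kappa,\rho)$-conditioned data, it certifies the best guarantee within $O(\kappa+\log\rho)$. For $\rho\ge16$, this is optimal up to an absolute constant unless P = NP.

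## A UNBOUNDED CELLS AND THE CHOICE OF MODEL

**Proof of Lemma 4.1.** Suppose $w_j\ne0$ for some $j\in J_\infty$. Sending an unbounded cell in column $j$ to infinity makes the loss of $w$ diverge. The optimal loss stays at most $\|y^r\|^2$, so $H(w)=\infty$.

Now let $w$ vanish on $J_\infty$. Deleting rows cannot increase the optimal loss, which gives "$\le$".

For "$\ge$", fix a repair of the bounded part. Choose a model $v$ with no zero coordinate whose loss there is arbitrarily close to optimal. In each row $i\in I_\infty$, choose the bounded cells so that $w$ has absolute residual $|p_i|+h_i$. Then choose the unbounded cells so that $v$ fits the row exactly. Taking suprema proves the claim. ∎

**Proof of Corollary 4.2.** All $h_i$ are zero, and the bounded part is $(D,y_D)$. By Lemma 4.1, the regret of a model supported on $C$ is its total loss minus $\min_v\|Dv-y_D\|^2$. This gives the formula.

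Let $r$ be the residual of a least-squares fit on $C$. By the lemma, this fit has zero regret exactly when $r$ vanishes on $I_\infty$ and $D^Tr_D=0$. The first requirement is condition 1 of [1, Theorem 4.1]. Given it, the second is automatic on complete columns. On an incomplete column it says that the observed entries are orthogonal to the corresponding entries of $r$, which is condition 2. ∎

From now on, write the bounded cells of a repair as $A_{ij}+z_{ij}$. The row $z_i$ lies in the symmetric box $Z_i=\prod_{j=0}^d[-\delta_{ij},\delta_{ij}]$.

**Lemma A.1.** *For every training set, the model of Step 1 satisfies $H(\hat w)\le18\varepsilon^*$.*

*Proof.* Fix $v$ vanishing on $J_\infty$, and put $Q(z)=(\hat w^Tz)^2-(v^Tz)^2$. We first show that
$$\max_{Z_i}Q+8\min_{Z_i}Q\le3\big(h_i(\hat w)^2-h_i(v)^2\big).\tag{2}$$

Let $z$ maximize $Q$ on $Z_i$, and let $z^\circ$ maximize $|v^Tz^\circ|$. Choose their signs so that $\alpha=\hat w^Tz$ and $\alpha^\circ=\hat w^Tz^\circ$ are nonnegative. Put $\omega=|v^Tz|$ and $\omega^\circ=h_i(v)\ge\omega$. We claim that
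$$Q(z-z^\circ)\le h_i(\hat w)^2-(\alpha^\circ)^2 .$$
If $\alpha\ge\alpha^\circ$, this follows from $(\alpha-\alpha^\circ)^2\le\alpha^2-(\alpha^\circ)^2$.

If $\alpha<\alpha^\circ$, then $\alpha+\omega<\alpha^\circ+\omega^\circ$. Since $Q(z)\ge\max\{0,Q(z^\circ)\}$, factoring the differences of squares gives $\alpha-\omega\ge\alpha^\circ-\omega^\circ$. Hence $0<\alpha^\circ-\alpha\le|v^T(z^\circ-z)|$. Thus $Q(z-z^\circ)\le0$, and the claim holds again.

The point $(3z^\circ-z)/4$ lies in $Z_i$, and
$$Q(z)+8Q\big(\tfrac{3z^\circ-z}4\big)=3Q(z^\circ)+\tfrac32Q(z-z^\circ).$$
The claim and $\alpha^\circ\le h_i(\hat w)$ now give (2).

For a whole repair $z=(z_i)$, let $G(z)$ be the loss of $\hat w$ minus that of $v$. It does not depend on the unbounded cells, and $G\ge-H(v)$ everywhere. Let $z'_i$ minimize $Q$ on $Z_i$. Linear terms cancel between opposite repairs, so (2) gives
$$G(z)+G(-z)+8G(z')+8G(-z')\le18\sum_i\Big(p_i(\hat w)^2-p_i(v)^2+\frac{h_i(\hat w)^2-h_i(v)^2}{3}\Big).$$
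The right side is at most zero by the choice of $\hat w$. Thus $G(z)\le17H(v)$ for every repair, and $H(\hat w)\le18H(v)$. Take the infimum over $v$. ∎

## B PROOF OF THEOREM 4.3

In the next three lemmas, $w$ is fixed and all rows belong to the bounded part. For $z_i\in Z_i$, put
$$\alpha_i=w^Tz_i,\qquad\beta_i=u^Tz_i,\qquad r_i=p_i+\alpha_i,\qquad t_i=a_i+\beta_i,$$
$$e_i(z_i)=r_it_i-p_ia_i=p_i\beta_i+a_i\alpha_i+\alpha_i\beta_i.$$
The maxima of $|\alpha_i|$, $|\beta_i|$, and $|p_i\beta_i+a_i\alpha_i|$ over $Z_i$ are $h_i$, $b_i$, and $m_i$. Comparing $w$ with $w-u$ gives
$$H_b(w)=\sup_{u,z}\big(2r^Tt-\|t\|^2\big).\tag{3}$$

**Lemma B.1.** $H_b(w)\le V(w)$.

*Proof.* Definition 2 gives $\|t\|^2\ge\|a\|^2/\kappa$, so
$$2r^Tt-\|t\|^2\le2p^Ta+\sum_i\big(2e_i-t_i^2/2\big)-\frac{\|a\|^2}{2\kappa}.$$
Each summand is at most $2(m_i+h_ib_i)$. It is also at most $2r_i^2+2|p_ia_i|$, since $2r_it_i-t_i^2/2\le2r_i^2$. It is therefore at most $2\psi_i(u)$. Take $S=uu^T$ in (1). ∎

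The main step is the following converse. It does not involve $\kappa$, which is why the two parameters add in the final factor.

**Lemma B.2.** *For every $u$ and every positive $H\ge H_b(w)$,*
$$\Psi(u)\le200\sqrt H\,\|Au\|+300(1+\log\rho)H.$$

*Proof.* For $\eta>0$, define
$$E_i(\eta)=\max_{z_i\in Z_i}\big(|e_i(z_i)|-\eta\beta_i^2\big)\ge0.$$

*Step 1: a bound at each scale.* Rescaling $u$ in (3) shows that $|r^Tt|\le\sqrt H\|t\|$ for every repair. In particular, $|p^Ta|\le\sqrt H\|a\|$.

Given $z$, form two repairs. The first keeps the rows with $e_i>0$, the second keeps those with $e_i<0$, and each resets the other rows to their midpoints. Their values of $r^Tt$ differ by $\sum_i|e_i|$, and their $\beta$ vectors have disjoint supports. Hence
$$\sum_i|e_i|\le\sqrt H\big(2\|a\|+\sqrt2\|\beta\|\big).$$
Using $\sqrt{2H}\|\beta\|\le\eta\|\beta\|^2+H/(2\eta)$ and maximizing row by row, we get
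$$\sum_iE_i(\eta)\le2\sqrt H\|a\|+\frac H{2\eta}.\tag{4}$$

*Step 2: the geometry of one row.* Drop the index $i$. By symmetry,
$$\max\{|e(z)|,|e(-z)|\}=|p\beta+a\alpha|+|\alpha\beta|.\tag{5}$$
We also have
$$\max_z|\alpha\beta|\ge hb/5.\tag{6}$$
Indeed, suppose (6) fails. Choose points $z,z'$ at which $(\alpha,\beta)$ equals $(h,\sigma b)$ and $(\tau h,b)$, respectively. Then $|\sigma|,|\tau|<1/5$. The values of $\alpha\beta$ at $(z+z')/2$ and $(z-z')/2$ differ by $hb(1+\sigma\tau)/2>2hb/5$, a contradiction.

Consequently, $e^*=\max_z|e(z)|$ is at least both $m$ and $hb/5$.

*Step 3: bounding one row.* Fix $\eta=\min\{1,\sqrt H/(7\|a\|)\}$, where $\|a\|$ is taken over all rows and $\eta=1$ if that norm is zero. Call a row *saturated* if $e^*<2\eta b^2$.

An unsaturated row has $E(\eta)\ge e^*/2$. Thus $\psi\le m+hb\le6e^*\le12E(\eta)$.

A saturated row has $h<10\eta b$ and $m<2\eta b^2$. Take a point attaining $m$ and multiply it by $m/(2\eta b^2)<1$. By (5), this gives $E(\eta)\ge m^2/(4\eta b^2)$. The triangle inequality gives $|p|b\le m+|a|h$, and so
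$$p^2\le8\eta E(\eta)+200\eta^2a^2.$$
The second expression in the definition of $\psi$ now yields
$$\psi\le2h^2+2p^2+\frac{p^2}{2\eta}+\frac{\eta a^2}2\le2h^2+20E(\eta)+501\eta a^2 .$$

Sum over all rows and apply (4). Since $\eta\|a\|\le\sqrt H/7$ and $1/\eta\le1+7\|a\|/\sqrt H$, we obtain
$$\Psi(u)\le183\sqrt H\|a\|+10H+2\sum_{i\text{ saturated}}h_i^2.\tag{7}$$

*Step 4: grouping the saturated rows.* Put $\eta_s=2^{-s}\eta$. Each saturated row with $h_i>0$ has a unique level $s\ge1$ such that
$$\frac{h_i}{20b_i}<\eta_s\le\frac{h_i}{10b_i}.$$
By (5) and (6), $E_i(\eta_s)\ge h_ib_i/10$. Hence $h_i^2\le200\eta_sE_i(\eta_s)$. By (4), the sum of $h_i^2$ over one level is at most
$$400\eta_s\sqrt H\|a\|+100H\le130H.$$

Let $L=\lceil(\log\rho)/2\rceil$. Rows of level above $L$ satisfy $h_i\le10\cdot2^{-L}\eta b_i$. Some repair has $|t_i|=|a_i|+b_i$ in every row, so Definition 2 gives $\sum_ib_i^2\le\rho\|a\|^2$. These rows therefore contribute at most $100\cdot4^{-L}\eta^2\rho\|a\|^2\le3H$.

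The sum in (7) is thus at most $(130L+3)H\le(133+65\log\rho)H$, which proves the lemma. ∎

**Lemma B.3.** $V(w)\le10^6(\kappa+\log\rho)H_b(w)$.

*Proof.* Fix $S\succeq0$ and draw $u\sim N(0,S)$. Let $Y_1,Y_2$ be the two expressions in $\psi_i(u)$, and let $\widehat Y_1,\widehat Y_2$ be their counterparts in $\widehat\Psi(S)$.

Suppose both counterparts are positive. Each ratio $Y_k/\widehat Y_k$ is a convex combination of the constant 1 and variables distributed as $|g|$, where $g\sim N(0,1)$. Convexity gives
$$\mathbb E\big(\tfrac12-Y_k/\widehat Y_k\big)_+\le\mathbb E\big(\tfrac12-|g|\big)_+\le\tfrac18\sqrt{2/\pi}<\tfrac1{10}.$$
Since $\min\{x,x'\}\ge\frac12-(\frac12-x)_+-(\frac12-x')_+$, it follows that
$$\mathbb E\,\psi_i(u)\ge0.3\min\{\widehat Y_1,\widehat Y_2\}.$$
This also holds if a counterpart is zero. As $\mathbb E|g|>0.3$, we conclude that $\mathbb E\,\Psi(u)\ge0.3\,\widehat\Psi(S)$.

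Put $\tau=\operatorname{tr}(ASA^T)=\mathbb E\|Au\|^2$. Lemma B.2 bounds the objective of (1) by
$$\tfrac{4000}3\sqrt{H\tau}-\frac{\tau}{2\kappa}+2000(1+\log\rho)H.$$
Maximizing over $\tau\ge0$ gives at most $10^6(\kappa+\log\rho)H$. Let $H$ decrease to $H_b(w)$. ∎

**Proof of Theorem 4.3.** Lemmas 4.1, B.1, and B.3 give
$$H(\hat w)\le U\le2\cdot10^6(\kappa+\log\rho)H(\hat w).$$
Lemma A.1 then gives the stated bound with $C_0=3.6\cdot10^7$. It remains to check the running time.

Step 1 becomes a convex quadratic program after introducing variables that bound $|w_j|$. It can be solved exactly in polynomial time [12].

For Step 2, note that $Au=0$ forces every $b_i=0$, so all weighted linear forms in $\Psi$ vanish on $\ker A$. We may therefore work in a rational basis of the row space of $A$. There the penalty in (1) grows linearly in $\operatorname{tr}S$, while $\widehat\Psi(S)$ grows at most as $\sqrt{\operatorname{tr}S}$. The constants have polynomial bit length, so we may impose $\operatorname{tr}S\le2^{\mathrm{poly}}$. The ellipsoid method then computes $V(\hat w)$ to additive error $\xi$ in time polynomial in the input size and $\log(1/\xi)$ [13].

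Finally, we convert additive error into relative error. If $H_b(\hat w)>0$, some coordinate of the loss gradient at $\hat w$ is a nonzero polynomial of degree at most 2 in the missing cells. It is nonzero at some repair with all $z_{ij}\in\{-\delta_{ij},0,\delta_{ij}\}$. The excess loss at that repair is a positive rational of polynomial bit length.

By Lemmas B.1 and B.3, $V(\hat w)$ is therefore either zero or at least a computable $\xi_0=2^{-\mathrm{poly}}$. Compute it within $\xi_0/4$. Set $U_b=0$ if the result is below $\xi_0/2$, and otherwise add $\xi_0/4$ to the result. This meets the requirement of Step 2. ∎

## C PROOFS OF THE LOWER BOUNDS

We describe each example by its residual as a function of the model. The letter $z$ denotes a missing value or its offset from the midpoint.

### C.1 Proof of Theorem 5.1

There is a constant $\gamma>0$ for which the following is NP-hard [14]. Given a 3-regular multigraph on $N$ vertices and a number $K$, distinguish a maximum cut of size at least $K$ (YES) from one of size at most $(1-\gamma)K$ (NO). We may assume $K\ge3N/4$, since some cut contains half the edges.

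**Construction.** A model $u=(x,f)$ has one coordinate per vertex and one per edge. Let $B$ be the signed edge–vertex incidence matrix. The base table $X_0$ has zero labels and the following rows:

1. $f_e-(Bx)_e$, for each edge $e$;
2. $x_j+\sum_kz_{jk}x_k$ with $|z_{jk}|\le1/N$, for each vertex $j$;
3. $x_j+\sum_ez_{je}f_e$ with $|z_{je}|\le1/(2K)$, for each vertex $j$.

Its midpoint matrix $A_0$ satisfies $\|A_0u\|^2=\|f-Bx\|^2+2\|x\|^2$.

For $\kappa\ge2$, choose a power of two $s\le1$ with $2/\kappa\le s^2<8/\kappa$. Append the complete rows $sA_0$ with zero labels. For each vertex $j$, also append the row $z_jx_j-1$ with $|z_j|\le s$.

**Conditioning.** We have $\|Au\|^2=(1+s^2)\|A_0u\|^2$, so $\|X^ru\|^2\ge s^2\|A_0u\|^2\ge\|Au\|^2/\kappa$. Cauchy–Schwarz and $\|Bx\|^2\le6\|x\|^2$ give
$$\|(X^r-A)u\|^2\le2\|x\|^2+\|f\|^2\le14\|x\|^2+2\|f-Bx\|^2\le7\|Au\|^2 .$$
Since $(1+\sqrt7)^2<16$, the table is $(\kappa,16)$-conditioned.

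Negating all the $z_j$ exchanges the losses of $u$ and $-u$. Thus $H$ is even. It is also convex, so $\varepsilon^*=H(0)$.

**YES case.** Let $\sigma\in\{\pm1\}^N$ satisfy $\|B\sigma\|_1\ge2K$, and take $u=(\sigma,B\sigma)/(3s)$. Every base row can be repaired to have zero residual at $u$. With $z_j=s\sigma_j$, the loss of $u$ is $2N/9+4N/9$, whereas the loss of the zero model is $N$. Hence $\varepsilon^*\ge N/3$.

**NO case.** We claim that $\|X_0^ru\|\ge(\gamma/7)\|x\|$ for every repair. Normalize $\|x\|^2=N$, and write $\|X_0^ru\|=\zeta\sqrt N$ and $\mu=\|x\|_1/N\le1$.

The rows of type 2 give $\sum_j(|x_j|-\mu)_+\le\zeta N$. The numbers $|x_j|-\mu$ sum to zero, so $\|x-\mu\sigma\|_1\le2\zeta N$, where $\sigma\in\{\pm1\}^N$ is a sign vector of $x$. Using the rows of type 1,
$$\|f\|_1\le\mu\|B\sigma\|_1+6\zeta N+\|f-Bx\|_1\le2(1-\gamma)K+8\zeta N.$$
Each row of type 3 therefore differs from $x_j$ by at most $1-\gamma+6\zeta$. The triangle inequality gives $\zeta\ge\gamma-6\zeta$, which proves the claim.

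It follows that
$$\varepsilon^*=H(0)\le\sup_x\Big(2s\sqrt N\|x\|-\frac{\gamma^2}{49}\|x\|^2\Big)=\frac{49s^2N}{\gamma^2}.$$
The ratio between the two cases exceeds $\gamma^2\kappa/1176$. ∎

### C.2 Proof of Theorem 5.2

Fix a large integer $T$. A *test* is a list of $T$ linear forms, called checks, with coefficients in $\{0,\pm1\}$. It involves at most $T$ variables, including a distinguished variable $x_0$. A real vector $x$ *passes* the test if $|g(x)|<|x_0|/T$ for each check $g$.

**Lemma C.1.** *For every sufficiently large fixed $T$, it is NP-hard to distinguish the following cases for a list of tests.*

- *YES: some 0/1 vector with $x_0=1$ makes all checks vanish in at least a $1/16$ fraction of the tests.*
- *NO: every real vector passes at most a $1/T$ fraction of the tests.*

*Proof.* We use the following form of Label Cover hardness [15, 16]. For each fixed $\lambda\in(0,1/2)$ there is an alphabet size $R\le\lambda^{-O(1)}$. An instance is a bipartite graph with a map $\pi_e:[R]\to[R]$ on each edge $e=(v,v')$. A labeling satisfies $e$ if $\pi_e$ sends the label of $v$ to that of $v'$. It is NP-hard to distinguish fully satisfiable instances from those in which no labeling satisfies more than a $\lambda$ fraction of the edges. A random labeling shows that necessarily $R\ge1/\lambda$.

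Take $q=\lceil2\ln T\rceil$ and $\lambda=1/(2q^2)$. For large $T$, we have $R\ge\max\{4,q\}$ and $T\ge2R(R+3)$.

Introduce a variable $x_{v,a}$ for each vertex and label. A *trial* picks an edge $e=(v,v')$ and a label $a$ uniformly. It uses the consistency checks
$$\sum_bx_{v',b}-x_0,\qquad x_{v',b}-\sum_{a'\in\pi_e^{-1}(b)}x_{v,a'}\quad(b\in[R]),$$
and the two checks $x_{v,a}$ and $x_{v',a}$. A test consists of $R$ independent trials, padded with zero checks. Listing all outcomes takes polynomial time.

For the indicator vector of a satisfying labeling, with $x_0=1$, all checks vanish with probability at least $(1-2/R)^R\ge1/16$.

Now consider the other case. A vector with $x_0=0$ passes no test, so normalize $x_0=1$. Put $L_v=\{a:|x_{v,a}|\ge1/T\}$.

Suppose an edge passes its consistency checks. Then some $b$ has $x_{v',b}>1/(2R)\ge(R+1)/T$. Consequently $b\in L_{v'}$, and some $a\in L_v$ has $\pi_e(a)=b$. Call such an edge *light* if also $|L_v\cup L_{v'}|\le q$.

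Choosing labels at random from the nonempty lists satisfies each light edge with probability at least $1/q^2$. Hence at most half the edges are light. On any other edge, a trial fails with probability at least $q/R$. A test is therefore passed with probability at most $(1-q/(2R))^R\le1/T$. ∎

**Construction.** Take $T=\lfloor(\log\rho)/3\rfloor$, and assume that $T\ge64$ and that Lemma C.1 applies. An index $k$ consists of a test $(g_1,\dots,g_T)$, a vector $c\in[T]^T$, and a scale $s\in[T]$. The number $M$ of indices is polynomial because $T$ is fixed. Put
$$\ell_k(x)=x_0+2^{s+1}T\sum_{l=1}^Tc_lg_l(x).$$

A model consists of $x$ and two further coordinates $f_k^+,f_k^-$ per index. For each $k$, the table has:

1. two complete rows $Td_k^\pm$, where $d_k^\pm=f_k^\pm-1\pm\ell_k(x)$;
2. a complete row $x_j/T$ for each variable of the test;
3. two incomplete rows $z_k^\pm f_k^\pm$, where $|z_k^\pm|\le1$.

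**Conditioning.** The incomplete rows have midpoint zero, so $\kappa=1$ is valid. For any direction $(x,f)$,
$$(f_k^+)^2+(f_k^-)^2\le2(f_k^++\ell_k)^2+2(f_k^--\ell_k)^2+4\ell_k^2.$$
The form $\ell_k$ has at most $T$ nonzero coefficients, each of magnitude at most $2^{T+2}T^3$. Comparing with the complete rows of index $k$ gives
$$\|X^ru\|^2\le(3+64T^94^T)\|Au\|^2\le8^T\|Au\|^2\le\rho\|Au\|^2.$$

Let $w^\circ$ be the model with $x=0$ and every $f_k^\pm=1$. It fits all complete rows exactly.

**NO case.** The function $\varphi(\tau)=(2\tau-\tau^2)_+$ is 2-Lipschitz and at most 1. On the two rows involving $f_k^\pm$, a competitor improves on $w^\circ$ by at most
$$\varphi\big(\pm\ell_k(x)-d_k^\pm\big)-T^2(d_k^\pm)^2\le\varphi(\pm\ell_k(x))+T^{-2}.$$
Therefore
$$H(w^\circ)\le\sup_x\sum_k\varphi(|\ell_k(x)|)+2M/T^2.$$

Fix $x$. The tests it passes contribute at most $M/T$. In a failed test, $\xi=\max_l|g_l(x)|\ge|x_0|/T$. If $\xi=0$, all forms of that test vanish.

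Otherwise, fix all coordinates of $c$ except one belonging to a largest check. At most one of its $T$ values gives $|\sum_lc_lg_l(x)|<\xi/2$. These exceptional vectors $c$ contribute at most $M/T$ in total.

For any remaining $c$, put $\tau_s=2^{s+1}T|\sum_lc_lg_l(x)|\ge2|x_0|$. Then $\tau_s/2\le|\ell_k(x)|\le3\tau_s/2$. The contribution at scale $s$ is zero if $\tau_s\ge4$, and is at most $3\tau_s$ otherwise. Since $\tau_s$ doubles with $s$, all $T$ scales together contribute at most 24. Hence
$$\varepsilon^*\le H(w^\circ)\le26M/T+2M/T^2\le27M/T.$$

**YES case.** Let $x^*$ be the promised vector. There is a set $P$ of at least $M/16$ indices with $\ell_k(x^*)=1$. Let $v$ be the model with $x=x^*$ and $f_k^\pm=1\mp\ell_k(x^*)$. Its loss on the complete rows is at most $M/T$, and it has $f_k^+=0$ on $P$.

Take any model $w=(x,f)$. Compare it with $v$ on the repair that sets $z_k^+=1$ for $k\in P$ and all other missing values to zero. Compare it with $w^\circ$ on the corresponding repair for $z_k^-$. Adding the two inequalities gives
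$$2H(w)\ge\sum_{k\in P}\Big((f_k^+)^2+(f_k^-)^2-1+2T^2(d_k^+)^2+2T^2(d_k^-)^2\Big)-\frac MT.$$
Use $f^2\ge2f-1$, the identity $f_k^++f_k^-=2+d_k^++d_k^-$, and $2d+2T^2d^2\ge-1/(2T^2)$. Each summand is then at least $1-T^{-2}$. Since $T\ge64$, we get $\varepsilon^*\ge M/64$.

The ratio between the two cases is at least $T/1728=\Omega(\log\rho)$. ∎
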